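# Worst-Case Error of Robust Matrix Completion at Bounded Rank: The Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much the Huber matrix completion estimator of Wong and Lee, or equivalently stable principal component pursuit, can amplify bounded noise. For an $n\times n$ matrix and noise of norm $\delta$, their error bounds have order $\sqrt n\,\delta$ for the low rank part and $n\delta$ for the outliers. We show that, when the rank, coherence and sampling rate are fixed, the right exponent for both parts is $1/4$. For every $\varepsilon>0$ and every incoherent target, even of rank one, some noise forces every minimizer to have error at least $n^{1/4-\varepsilon}\delta$. Conversely, the error never exceeds $n^{1/4+\varepsilon}\delta$ if the outlier rate is below a constant depending on $\varepsilon$.

*Keywords: adversarial noise, Huber function, principal component pursuit, stable recovery, Stein's equation*

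## 1 Introduction

Robust matrix completion seeks a low rank matrix from a subset of its entries, when all of them are noisy and some are grossly wrong. The standard convex method combines a nuclear norm penalty with an $\ell_1$ penalty. Without noise it is called principal component pursuit (PCP), and it recovers the matrix exactly (Candès et al., 2011; Chandrasekaran et al., 2011). Wong and Lee (2017) showed that the noisy version amounts to fitting with the Huber loss.

Less is known for arbitrary noise of Frobenius norm $\delta$. Zhou et al. (2010) proved an error bound $O(n\delta)$ for fully observed matrices and raised the possibility of removing the factor $n$. Zhang et al. (2021) obtained the same factor for a square root variant. Wong and Lee (2017) allow missing entries and state the bounds $O(\sqrt n\,\delta)$ for the low rank part and $O(n\delta)$ for the outliers. We know of no better published bounds for arbitrary noise, even in rank one. Chen et al. (2021) obtain nearly optimal errors at bounded rank, but for random noise. Agarwal et al. (2012) and Klopp et al. (2017) add entrywise constraints, and their bounds do not vanish with the noise.

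There are also negative results. For completion without outliers, Krahmer and Stöger (2021) construct distant feasible points whose nuclear norm is no larger than that of the target. These points need not be minimizers. Tanner et al. (2019) show that low rank and sparse parts can diverge in the nonconvex problem. In a related geometric question, Goldberg and Shaked-Monderer (2014) use strongly regular graphs to make a positive semidefinite matrix nearly cancel a nonnegative one.

The main contribution of this paper is to identify the exponent at bounded rank. We construct noise that moves the actual minimizers by $n^{1/4-\varepsilon}\delta$, which rules out dimension-free and polylogarithmic bounds even for the best conditioned targets. We also lower both exponents of Wong and Lee to $1/4+\varepsilon$, by using the optimality conditions one row at a time.

Section 2 states the model and explains the exponent. Section 3 gives the construction and Section 4 the two theorems. Section 5 concludes, and the proofs are in the appendix.

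## 2 Robust Matrix Completion under Bounded Noise

Write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $i$th row of $F$, as a column vector, is $F_i$. The operator $\mathcal P_O$ sets the entries outside $O$ to zero.

Let $L_0$ be an $n\times n$ matrix of rank $r$ whose singular vector matrices $U,V$ satisfy
$$\max_i\|U_i\|_2^2\le \mu r/n,\qquad \max_i\|V_i\|_2^2\le \mu r/n. \tag{1}$$
Put $Q_U=I-UU^\top$ and $Q_V=I-VV^\top$. The observed set $O$ is uniform among sets of $pn^2$ entries. Each observed entry is an outlier independently with probability $\tau$. Let $\Omega$ be the set of outliers and $\Gamma=O\setminus\Omega$. The outlier matrix $S_0$ is supported on $\Omega$, and the data $X$ obey
$$\|\mathcal P_O(X-L_0-S_0)\|_F\le\delta. \tag{2}$$
With $\lambda=1/\sqrt{np}$, the estimator $(\hat L,\hat S)$ of Wong and Lee solves
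$$\text{minimize}\quad \|L\|_*+\lambda\|S\|_1\qquad\text{subject to}\quad \|\mathcal P_O(X-L-S)\|_F\le\delta. \tag{3}$$
Their Huber criterion, with threshold $\lambda\gamma$, is obtained by eliminating $S$ from
$$\tfrac12\|\mathcal P_O(X-L-S)\|_F^2+\gamma(\|L\|_*+\lambda\|S\|_1). \tag{4}$$
Throughout, $\mu$, $r$ and $p\in(0,1]$ are fixed. "With high probability" means with probability $1-O(n^{-10})$.

The exponent $1/4$ already appears in the simplest case. Let $(L,S)$ minimize $\|L\|_*+\lambda\|S\|_1$ subject to $L+S=X$. Then some $Y$ is a subgradient of both terms. Let $a_i$ and $a_j'$ be the diagonal entries of $(LL^\top)^{1/2}$ and $(L^\top L)^{1/2}$. Each row satisfies
$$a_i+\lambda\|S_i\|_1=\langle Y_i,X_i\rangle\le\|X_i\|_2,$$
so $a_i\|S_i\|_1\le\|X_i\|_2^2/(4\lambda)$, and likewise for columns. Since $|L_{ij}|\le(a_i+a'_j)/2$,
$$\|L\|_F^2+\|S\|_F^2=\|X\|_F^2-2\langle L,S\rangle\le\Big(1+\frac1{2\lambda}\Big)\|X\|_F^2 .$$
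Thus $L$ and $S$ can exceed $X$ by a factor of order at most $\lambda^{-1/2}\asymp n^{1/4}$. The next section shows how to approach this much cancellation.

## 3 A Construction Based on Tensor Powers

We build a matrix whose Frobenius norm is carried by a few large entries and whose $\ell_1$ norm is carried by the small ones. The small entries will serve as the noise, and (3) will be forced to fill in the large ones.

### 3.1 A Base Matrix

Let $s\ge8$ be a power of two and let $\mathbb G=\mathbb Z_2^{\log_2s}$. For $u\in\mathbb G$, let $\Pi_u$ be the symmetric permutation matrix of translation by $u$. Let $q=3^e\ge9$ and $b=(q-1)/2$, and fix $\mathcal A\subset\mathbb F_3^e$ of size $b$. The index set
$$\mathcal W=\mathcal A\times\mathbb F_3^e\times\mathbb F_3^{\mathbb G\setminus\{0\}}$$
has $v=bq3^{s-1}$ elements. Define doubly stochastic matrices by giving their entries in row $(a,x,y)$ and column $(a',x',y')$:
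$$P_0=\frac qv\,1\{x=x'\},\qquad P_u=\frac3v\,1\{a\cdot x'+x\cdot a'+y_u+y_u'=0\}\quad(u\ne0).$$
Let $J$ be the $v\times v$ matrix with entries $1/v$. Put $R_0=P_0-J$ and $R_u=b(P_u-J)$ for $u\neq0$. With $d=q-1+1/s$ and $\lambda_1=d/v$, define
$$M_1=\sum_u\Pi_u\otimes P_u,\qquad G=\sum_u\Pi_u\otimes\Big(R_u+\frac Js\Big),\qquad \Delta=d\Big(I-\frac{\mathbf 1\mathbf 1^\top}s\Big)\otimes J .$$
These are $s\times s$ block matrices. Write $G=G^{(1)}+G^{(0)}$, where $G^{(1)}$ consists of the diagonal blocks.

**Lemma 1 (Base Matrix).**

(i) *On the support of $M_1$, the entries of $G$ equal $\lambda_1$. Elsewhere their modulus is at most $\lambda_1/2$, and at most $\lambda_1/8$ in the diagonal blocks.*

(ii) *We have $\langle G,M_1\rangle=\|M_1\|_*$. The matrices $M_1,G^{(1)},G^{(0)},\Delta$ have a common orthonormal eigenbasis. On each basis vector, their eigenvalues are either $(0,1/s,-1/s,d)$, or $(\,\cdot\,,g_1,g_0,0)$ with $|g_1|+|g_0|\le1$.*

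### 3.2 Tensor Powers

Let $M=M_1^{\otimes t}$, a nonnegative matrix of order $m=(sv)^t$. The *level* $N$ of a position is the number of its $t$ factors that lie in a diagonal block. A nonzero entry of level $N$ equals $q^N3^{t-N}/v^t$.

With $N_0=\lceil2t/s\rceil$, split $M=M^{\rm low}+M^{\rm mid}+M^{\rm top}$ according to whether $N<N_0$, $N_0\le N<t$ or $N=t$. The matrix $M^{\rm top}=(I\otimes P_0)^{\otimes t}$ is a projection of rank $(sq)^t$. Also $\|M\|_1=(s^2v)^t$ and $\|M^{\rm top}\|_1=s^{-t}\|M\|_1$. Since
$$\|M^{\rm low}\|_F^2\le\|M^{\rm low}\|_\infty\|M\|_1\le(3s^2q^{2/s})^t,$$
we obtain
$$\|M^{\rm top}\|_F\ge\kappa\,\|M^{\rm low}\|_F,\qquad \kappa:=\Big(\frac{q^{1-2/s}}{3s}\Big)^{t/2}. \tag{5}$$

The subgradient $G^{\otimes t}$ of the nuclear norm at $M$ is positive on the support of $M$. The key fact is that its sign can be reversed on all the large entries.

**Proposition 1 (Sign Reversal).** *For $t\ge t_0(s,q)$ and every $\theta\in[2,2/\lambda_1]$, there is a matrix $Y$ with*
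$$\|Y\|\le1,\qquad\langle Y,M\rangle=\|M\|_*=\lambda_1^t\|M\|_1 .$$
*Its entries equal $-\theta\lambda_1^t$ on the support of $M^{\rm mid}$ and $-(2\theta+1)\lambda_1^t$ on the support of $M^{\rm top}$. All other entries have modulus at most $\theta\lambda_1^t$.*

Both results are proved in Appendix A.1.

## 4 Theoretical Properties

### 4.1 Noise Amplification

**Theorem 1 (Lower Bound).** *There is $\tau_0=\tau_0(\mu,r,p)>0$ such that the following holds for every fixed $\tau\in(0,\tau_0]$ and $\varepsilon>0$. Let $\delta>0$ and let $L_0$ be any matrix satisfying (1). Suppose the outliers have independent symmetric signs and moduli at least $\delta$. With high probability, there is an $X$ obeying (2) for which every solution of (3) satisfies*
$$\|\hat L-L_0\|_F\ge n^{1/4-\varepsilon}\delta\qquad\text{and}\qquad\|\hat S-S_0\|_F\ge n^{1/4-\varepsilon}\delta .$$

The proof is in Appendix A.2. The theorem applies, for example, to a fully observed matrix of ones.

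### 4.2 Stable Recovery

**Theorem 2 (Upper Bound).** *For every $\varepsilon>0$ there is $\tau_s=\tau_s(\varepsilon,\mu,r,p)>0$ such that the following holds when $\tau\le\tau_s$ and $L_0$ satisfies (1). With high probability, for every $S_0$ supported on $\Omega$, every $\delta$ and every $X$ obeying (2), all solutions of (3) satisfy*
$$\|\hat L-L_0\|_F+\|\hat S-S_0\|_F\le n^{1/4+\varepsilon}\delta .$$

The proof is in Appendix A.3. The outlier values, including their signs, may depend on $O$ and $\Omega$. Both theorems also hold for the minimizers of (4), for any given $0<\gamma\le\delta/(2\sqrt n)$.

The proof does not rely on the argument of Wong and Lee. That argument uses the inequality $\|\mathcal P_\Psi M\|_{F,\lambda}^2\le\|M\|_{F,\lambda}^2/2$, in their notation, which fails for $M=(0,S)$ when $\lambda<1$ and $S\ne0$ is supported on $O$.

## 5 Concluding remarks

At fixed rank, coherence and sampling rate, a stable recovery theorem that tolerates a constant outlier rate holds with every exponent above $1/4$ and with none below it.

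Three limitations remain. First, $\tau_s$ depends on $\varepsilon$, so for one fixed $\tau$ the exponent is located only in an interval $[1/4,\,1/4+\varepsilon(\tau)]$, where $\varepsilon(\tau)\to0$ as $\tau\to0$. Second, growing rank and vanishing sampling rates are not treated. Third, the construction requires very large $n$ and carefully chosen noise, so it does not contradict the good performance seen with random noise.

## A Technical Details

We let each entry be observed independently with probability $p$ and prove failure probabilities $O(n^{-12})$. This suffices because $|O|=pn^2$ then has probability at least $1/(n^2+1)$. We take $n$ large and $\tau\le1/4$. The following standard facts are used.

- **(F1)** An $n\times n$ matrix with independent centered entries in $[-1,1]$, each nonzero with probability at most $\pi$, has expected operator norm at most $C\pi^{1/4}\sqrt n$ (Latała, 2005).
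- **(F2)** A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $x$ with probability at most $Ce^{-cx^2}$ (Talagrand's inequality; see Ledoux, 2001).
- **(F3)** For a standard Gaussian vector $g$ and a closed set $\mathcal K$, we have $\Pr(g\in\mathcal K)\Pr(\operatorname{dist}(g,\mathcal K)\ge x)\le e^{-x^2/4}$ (Ledoux, 2001). If $\mathcal K$ is an intersection of symmetric slabs, its probability is at least the product of theirs (Šidák, 1967).
- **(F4)** Suppose independent centered symmetric $n\times n$ matrices $T_l$ satisfy $\|T_l\|\le x$ and $\|\sum\mathbb ET_l^2\|\le x$. Then $\Pr(\|\sum T_l\|\ge1/2)\le2ne^{-c/x}$ (Tropp, 2012).

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Each $R_u$ equals $(q-1)/v$ on the support of $P_u$. Elsewhere it equals $-1/v$ if $u=0$ and $-b/v$ otherwise. This gives (i).

For (ii), note that $R_0$ is the projection onto centered functions of $x$. For $u\ne0$, put $\zeta=e^{2\pi i/3}$ and consider the orthonormal vectors
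$$f^\pm_{\alpha\beta}(a,x,y)=\sqrt{b/v}\;1\{a=\alpha\}\,\zeta^{\pm(x\cdot\beta+y_u)},\qquad\alpha,\beta\in\mathcal A .$$
The identity $3\cdot1\{z=0\}-1=\zeta^z+\zeta^{-z}$ gives
$$R_u=\sum_{\pm,\alpha,\beta}f^\pm_{\alpha\beta}(f^\mp_{\beta\alpha})^* .$$
So $R_u$ is a real symmetric partial isometry. Its range is spanned by functions that depend on $y$ through a nontrivial character of $y_u$. Hence $J$ and all the $R_u$ have mutually orthogonal ranges, and the four symmetric matrices in (ii) commute. Moreover,
$$M_1=\mathbf 1\mathbf 1^\top\otimes J+I\otimes R_0+\frac1b\sum_{u\ne0}\Pi_u\otimes R_u,\qquad G=\frac{\mathbf 1\mathbf 1^\top}s\otimes J+\sum_u\Pi_u\otimes R_u .$$
Thus $G$ is the polar factor of $M_1$, and $\langle G,M_1\rangle=\|M_1\|_*$.

On $\mathbf 1^\perp\otimes\mathbf 1$ the four eigenvalues are $(0,1/s,-1/s,d)$, and $\Delta$ vanishes on the orthogonal complement. On $\mathbf 1\otimes\mathbf 1$ we have $(g_1,g_0)=(1/s,1-1/s)$. On the remaining eigenvectors, one of $g_1,g_0$ vanishes and the other lies in $\{0,\pm1\}$. ∎

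*Proof of Proposition 1.* Let $\pi_N$ be the Binomial$(t,1/s)$ probabilities. Define $z(t)=2$, $z(N)=1$ for $N_0\le N<t$, and $z(N)=-\eta_0$ for $N<N_0$. Choose $\eta_0$ so that $\sum\pi_Nz(N)=0$. By the law of large numbers, $\eta_0\to0$ as $t\to\infty$. Set
$$\phi(N)=\frac{s\sum_{N'>N}\pi_{N'}z(N')}{(t-N)\pi_N},\qquad0\le N<t .$$
Since $(t-N+1)\pi_{N-1}=(s-1)N\pi_N$, this solves Stein's equation for the binomial law (Ehm, 1991):
$$(1-1/s)N\phi(N-1)-(t-N)\phi(N)/s=z(N),\qquad0\le N\le t. \tag{6}$$

We claim that $0\le\phi\le3s/t$. For $N'\ge N_0$ we have $\pi_{N'+1}\le\pi_{N'}/2$. Hence, for $N\ge N_0-1$,
$$\phi(N)\le\frac{4s}{(s-1)(N+1)}\le\frac{3s}t .$$
For $N\le N_0-1$ we have $\phi(N)=s\eta_0(t-N)^{-1}\sum_{j\ge0}\pi_{N-j}/\pi_N$. This increases with $N$, because $\pi$ is log-concave. The claim follows.

Now define
$$Z=\sum_{l=1}^t\ \sum_{(\xi_j)_{j\ne l}\in\{0,1\}^{t-1}}\phi\Big(\sum_{j\ne l}\xi_j\Big)\,G^{(\xi_1)}\otimes\cdots\otimes\Delta\otimes\cdots\otimes G^{(\xi_t)},$$
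with $\Delta$ in position $l$, and put $Y=G^{\otimes t}-(1+\theta)Z$.

*Spectrum.* Take a tensor product of the eigenvectors in Lemma 1, with $j$ factors of the first kind. If $j=0$, then $Z$ annihilates it, and the eigenvalue of $G^{\otimes t}$ lies in $[-1,1]$. If $j\ge1$, then $M$ and $G^{\otimes t}$ annihilate it, and the eigenvalue of $Z$ has modulus at most
$$jd\,(3s/t)(2/s)^{j-1}\le3sd/t .$$
So $\|Y\|\le1$ for large $t$, and $\langle Y,M\rangle=\langle G^{\otimes t},M\rangle$. By Lemma 1 the latter equals both $\|M\|_*$ and $\lambda_1^t\|M\|_1$.

*Entries.* The matrix $\Delta$ equals $\lambda_1(1-1/s)$ on diagonal blocks and $-\lambda_1/s$ elsewhere. By (6) and Lemma 1(i), $Z=\lambda_1^tz(N)$ on the support of $M$. There $Y/\lambda_1^t$ takes the values $1+(1+\theta)\eta_0\le2$, $-\theta$ and $-(2\theta+1)$, as required.

Suppose instead that $j\ge1$ factors of a position lie outside the support of $M_1$. By (6), the entry of $Z$ differs from that of $z(N)G^{\otimes t}$ only through the $j$ terms in which $\Delta$ replaces such a factor. The difference is at most
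$$j\cdot\frac{3s}t\cdot\frac32\cdot2^{1-j}\lambda_1^t\le\frac{5s}t\lambda_1^t .$$
Therefore the entry of $Y/\lambda_1^t$ has modulus at most $\max\{\theta/2,(2\theta+1)/8\}+5s(1+\theta)/t$. This is at most $\theta$ for large $t$. ∎

### A.2 Proof of Theorem 1

Assume $\varepsilon\le1/10$. Constants in this subsection may depend on $\mu,r,p,\tau,s,q$.

*Step 1: parameters.* Put $p_1=p(1-\tau)$ and $w=\lceil\log^2n\rceil$. Choose $t$ so that
$$\theta:=p_1w\lambda/\lambda_1^t\in[2,2/\lambda_1).$$
Since $\lambda_1\ge1/(q3^s)$, we have $n\le w^2(q3^s)^{2t}$. Taking first $s$ and then $q$ large in terms of $\varepsilon$, (5) gives $\kappa\ge n^{1/4-\varepsilon/2}$.

Next, $\lambda_1^2sv\le9s/3^s$, and $9s^3<3^s$ for $s\ge8$. Hence
$$\lambda\sqrt{mw}\le C(\lambda_1^2sv)^{t/2}=o(s^{-t}). \tag{7}$$
In particular $mw=o(n)$. Divide the first $mw$ indices into $m$ groups of size $w$. For an $m\times m$ matrix $F$, let $\bar F$ be $F\otimes(\mathbf 1\mathbf 1^\top/w)$, padded with zeros to order $n$. This map preserves inner products and nonzero singular values, and it multiplies $\ell_1$ norms by $w$.

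*Step 2: the outliers.* Split $W=\lambda\operatorname{sgn}(S_0)$ as $W_{11}+W_{12}+W_{21}+W_{22}$, where subscript 1 refers to the first $mw$ indices. A *segment* of block 12 consists of the $w$ positions in one row group and one column. By Hoeffding's inequality, with high probability every segment has at least as many positions in $\Gamma$ as in $\Omega$.

In each segment, choose a uniformly random injection from its outliers to its positions in $\Gamma$. At the image of each outlier, place the negative of the corresponding entry of $W$. Call the result $W'_{12}$. Given the numbers of positions in $\Gamma$ and $\Omega$ in all segments, $W'_{12}$ has the same law as $W_{12}$. Define $W_{21}'$ likewise, and put
$$W^{\rm out}=W_{12}+W'_{12}+W_{21}+W'_{21}+W_{22}.$$
All segment sums vanish, so $\bar IW^{\rm out}=W^{\rm out}\bar I=0$. By (F1) and (F2), each of the five terms has norm at most $1/10$ with high probability, provided $\tau_0$ is small.

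*Step 3: two nearby subgradients.* Let $\eta=C_0\lambda\sqrt{mw}$, where $C_0$ is a large absolute constant, and set
$$Y'=W^{\rm out}+W_{11}+(1-\eta)p_1^{-1}\mathcal P_\Gamma\bar Y .$$
The matrix $Y'-W^{\rm out}-(1-\eta)\bar Y$ is supported on block 11. Its entries are independent, centered and bounded by $4\lambda$. By (F1) and (F2), its norm is at most $\eta$ with high probability. Thus
$$\|Y'\|\le1,\qquad\langle Y',\bar M\rangle\ge(1-2\eta)\|M\|_* . \tag{8}$$
Define $Y_1=UV^\top+Q_UY'Q_V$. Then $\|Y_1\|\le1$, $\langle Y_1,L_0\rangle=\|L_0\|_*$ and $\|Y_1-Y'\|_F\le3\sqrt r$.

Let $Y_2=Y'+D$ be obtained by clipping the entries of $Y'$ to $[-\lambda,\lambda]$. It is supported on $O$ and equals $W$ on $\Omega$. By Proposition 1, $Y_2\le-(1-\eta)\lambda$ on $\Gamma\cap\operatorname{supp}(\bar M-\bar M^{\rm low})$. Also $D$ vanishes outside $\mathcal T=\Gamma\cap\operatorname{supp}\bar M^{\rm top}$, and on $\mathcal T$ it is a constant of size at least $\lambda/2$.

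With high probability, $\mathcal T$ contains at least a fraction $p_1/2$ of $\operatorname{supp}\bar M^{\rm top}$. Therefore
$$\langle D,\bar M\rangle\ge\tfrac12s^{-t}\|M\|_*=\tfrac12(sd)^t,\qquad c\|M^{\rm top}\|_F\le\frac{\langle D,\bar M\rangle}{\|D\|_F}\le\|M^{\rm top}\|_F. \tag{9}$$
In particular $\|D\|_F\ge\frac12(sd)^t(sq)^{-t/2}\ge\kappa/2$.

*Step 4: the noise.* Put $\gamma=\delta/\|Y_2\|_F$ and $\rho=\tau\kappa\delta/(4\|M^{\rm top}\|_F)$, and define
$$X=L_0+S_0+\gamma\mathcal P_\Gamma Y_2+\rho\bar M^{\rm low}.$$
With high probability $|\Omega|\ge\tau|O|/2$, so $\gamma\|\mathcal P_\Gamma Y_2\|_F\le(1-\tau/4)\delta$. Together with (5), this gives (2).

Consider the competitor
$$L^*=L_0+\rho\bar M,\qquad S^*=S_0-\gamma W-\rho\,\mathcal P_O(\bar M-\bar M^{\rm low}).$$
Its residual on $O$ is $\gamma Y_2$, so it is feasible. Both $\gamma\lambda$ and $\rho\|\bar M\|_\infty$ are $o(\delta)$, so $S^*$ and $S_0$ have the same signs on $\Omega$. Since $\lambda\|\bar M\|_1=\theta\|M\|_*/p_1$, we get
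$$\|L^*\|_*+\lambda\|S^*\|_1\le\|L_0\|_*+\langle Y_2,S^*\rangle+(1+C\eta)\rho\|M\|_* . \tag{10}$$

*Step 5: comparison.* Let $(\hat L,\hat S)$ solve (3) and put $H=\hat L-L_0$. Its objective value is at least $\|L_0\|_*+\langle Y_1,H\rangle+\langle Y_2,\hat S\rangle$. Feasibility gives
$$\langle Y_2,X-\hat L-\hat S\rangle\le\delta\|Y_2\|_F=\langle Y_2,X-L^*-S^*\rangle .$$
Combining these two facts with (10) yields
$$\langle Y_2-Y_1,H\rangle\ge\rho\big\{\langle Y_2,\bar M\rangle-(1+C\eta)\|M\|_*\big\}\ge\tfrac\rho2\langle D,\bar M\rangle, \tag{11}$$
where the last step uses (7)–(9). Dividing by $\|D\|_F$ gives
$$\|\mathcal P_\Gamma H\|_F+6\sqrt r\,\|H\|_F/\kappa\ge c\kappa\delta .$$
Hence $\|H\|_F\ge c'\kappa\delta$, which is the first assertion.

For small $\tau_0$, Theorem 2, proved independently below, gives $\|H\|_F\le n^{3/8}\delta=o(\kappa^2\delta)$. So $\|\mathcal P_\Gamma H\|_F\ge c'\kappa\delta$. The second assertion follows from $\|\hat S-S_0\|_F\ge\|\mathcal P_\Gamma H\|_F-2\delta$.

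For (4), use the prescribed $\gamma$ in Step 4. It is at most $\delta/\|Y_2\|_F$ with high probability. The tangent inequality for $\frac12\|\cdot\|_F^2$ at the residual $\gamma Y_2$ then replaces feasibility and gives (11) again. ∎

### A.3 Proof of Theorem 2

Assume $\varepsilon<1/4$. It suffices to prove the bound $Cn^{1/4+\varepsilon}(\log n)^5\delta$. Constants now depend only on $\mu,r,p,\varepsilon$. We first establish two lemmas.

Let $\omega(x)=\min\{x,x^{\varepsilon/2}\}$ and fix $\nu\in(0,1]$. Assign costs to three types of matrices $F$.

- **(a)** Any $F$ has cost $\nu\sqrt n\|F\|_*$.
- **(b)** If $FQ_V=0$, it has cost $(\log n)\sum_i\|F_i\|_2$.
- **(c)** Suppose $F=\sum_{l\in I}c_lh_l^\top$, where $I\subset\{1,\dots,n\}$ and all the vectors $c_l$ are supported on one set of $k$ indices. For any $u\in(0,n]$, it has cost
$$\sum_{l\in I}\omega(l/u)\|c_l\|_2\|h_l\|_1+\sqrt{nu+k|I|\log n}\;\|F\|_F .$$

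Let $\|F\|_{(\nu)}$ be the infimum of the total cost over all ways of writing $F$ as a finite sum of such matrices. For large $n$, $\|F\|_{(\nu)}\ge\sqrt{\log n}\,\|F\|_F$.

Type (c) is a weighted relative of the localized convex hulls of Bellec (2019). Gong et al. (2026) prove a deviation bound like the next one on the tangent space at $L_0$.

**Lemma 2.** *Let $\mathcal S$ contain each position independently with probability $\pi\le\nu^4$. With probability $1-O(n^{-12})$, every $F$ satisfies*
$$\big|\,\|\mathcal P_{\mathcal S}F\|_1-\pi\|F\|_1\big|\le C\|F\|_{(\nu)} .$$

*Proof.* Take the supremum of the left side over $\|F\|_{(\nu)}\le1$. It is a convex $(\log n)^{-1/2}$-Lipschitz function of the indicators of $\mathcal S$. By (F2), it suffices to bound its mean.

By symmetrization and contraction (Ledoux and Talagrand, 1991), the mean is at most $4\mathbb E\sup|\langle\Xi,F\rangle|$. Here $\Xi$ has independent random signs on $\mathcal S$ and is zero elsewhere. This supremum of a linear functional can be bounded separately over matrices of cost at most one of each type.

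Type (a) is covered by (F1). For the other types, Gaussian comparison lets us replace $\Xi$ by a standard Gaussian matrix $\mathcal G$, at the price of a constant factor. Type (b) is then covered by $\mathbb E\max_i\|V^\top\mathcal G_i\|_2\le C\sqrt{\log n}$.

For type (c), round $u$ up to a multiple of $1/n$, which at most doubles the cost. Then $\omega(l/u)\ge1/n$. Normalize $\|c_l\|_2=1$ and put $\beta=\sum_l\omega(l/u)\|h_l\|_1$. Replace each $c_l$ by a nearest point $\tilde c_l$ in an $n^{-3}$-net of the unit sphere on the same $k$ indices. The resulting $\tilde F$ satisfies $\|F-\tilde F\|_F\le\beta/n^2$.

For given $k$ and $|I|$, there are at most $n^{8k|I|}$ choices of $u$, the two index sets and the $\tilde c_l$. For each choice, let
$$\mathcal K=\{T:\ \|T^\top\tilde c_l\|_\infty\le\omega(l/u)\text{ for all }l\in I\}.$$
The function $f(x)=-\log\Pr(|\mathcal N(0,1)|\le\omega(x))$ is decreasing and integrable on $(0,\infty)$. By (F3),
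$$\Pr(\mathcal G\in\mathcal K)\ge\exp\Big(-n\sum_{l\ge1}f(l/u)\Big)\ge e^{-Cnu}.$$
By (F3) again and a union bound, with probability at least $1-n^{-4}$ all choices satisfy
$$\operatorname{dist}(\mathcal G,\mathcal K)\le C\sqrt{nu+k|I|\log n}.$$
Every $T\in\mathcal K$ has $|\langle T,\tilde F\rangle|\le\beta$. On this event, therefore, $|\langle\mathcal G,F\rangle|$ is at most $C+n^{-2}\|\mathcal G\|_F$ times the cost of $F$. Off this event the supremum is at most $\|\mathcal G\|_F$, which contributes $O(1/n)$ to the mean by Cauchy–Schwarz. ∎

The second lemma is a form of ridge leverage score sampling (Alaoui and Mahoney, 2015; Cohen et al., 2017).

**Lemma 3.** *Let $B,F$ be $n\times n$ matrices, let $\sigma>0$, and let $m_1,\dots,m_n\ge0$. Suppose $F$ is supported on a set $A$ of rows and*
$$\sum_iF_i^\top(B^\top B+\sigma^2I)^{-1}F_i\le\alpha/(2\sigma).$$
*Then there is $F'=\sum_{l\in I}c_lB_l^\top$, with each $c_l$ supported on $A$, such that*
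$$|I|\le\frac{C\|B\|_*\log n}\sigma,\qquad\|F-F'\|_F^2\le\sigma\alpha,\qquad\sum_lm_l\|c_l\|_2\le2\Big(\frac\alpha\sigma\sum_lm_l^2\Big)^{1/2}.$$

*Proof.* Put $\Sigma=B^\top B+\sigma^2I$ and $\pi_l=\min\{1,C(\log n)B_l^\top\Sigma^{-1}B_l\}$. Since $x^2/(x^2+\sigma^2)\le x/(2\sigma)$, we have $\sum\pi_l\le C\|B\|_*\log n/\sigma$.

Let $D$ be diagonal, with independent entries $d_l$ equal to $\pi_l^{-1/2}$ with probability $\pi_l$ and zero otherwise. Put $\Sigma'=B^\top D^2B+\sigma^2I$. Apply (F4) to $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$, and apply Markov's inequality twice. This gives a realization with
$$\Sigma'\succeq\Sigma/2,\qquad\#\{l:d_l\ne0\}\le4\sum\pi_l,\qquad\sum d_l^2m_l^2\le4\sum m_l^2 .$$
Let $T=F\Sigma'^{-1}$. Then $F=(TB^\top D)DB+\sigma^2T$ and
$$\|TB^\top D\|_F^2+\sigma^2\|T\|_F^2=\operatorname{tr}(F\Sigma'^{-1}F^\top)\le\alpha/\sigma .$$
Take $F'=F-\sigma^2T$, with $c_l$ equal to $d_l$ times column $l$ of $TB^\top D$. The last assertion follows by Cauchy–Schwarz. ∎

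*Proof of Theorem 2.* Let $\nu$ be a small constant and $\tau_s=\nu^4$. Assume the conclusion of Lemma 2 for $\Omega$ with parameter $\nu$, and for $\Gamma$ with parameter $1$. Assume the same for the transposed problem.

Put $H=\hat L-L_0$ and $\delta'=\delta+n^{-1/2}\|H\|_F$; we may suppose $\delta'>0$. The matrix $E=\mathcal P_O(H+\hat S-S_0)$ has $\|E\|_F\le2\delta$. Write $H_A$ for $H$ with the rows outside $A$ set to zero.

*Step 1: row inequalities.* The solution minimizes $\|L\|_*+\lambda\|S\|_1$ among pairs with the same $\mathcal P_O(L+S)$. So $\hat S$ is supported on $O$, and some $\hat Y$ supported on $O$ lies in $\partial\|\hat L\|_*\cap\lambda\,\partial\|\hat S\|_1$. For (4) the residual is $\gamma\hat Y$, of Frobenius norm at most $\gamma\sqrt n\le\delta$, so the whole proof applies there too.

On $\Gamma$,
$$\hat Y_{ij}H_{ij}=\hat Y_{ij}E_{ij}-\lambda|\hat S_{ij}|\le2\lambda|E_{ij}|-\lambda|H_{ij}| .$$
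Thus every set $A$ of $k$ rows satisfies
$$\langle\hat Y,H_A\rangle+\lambda\|\mathcal P_\Gamma H_A\|_1\le\lambda\|\mathcal P_\Omega H_A\|_1+C\sqrt k\,\delta. \tag{12}$$
Define
$$a_i=\big(Q_U(\hat L\hat L^\top)^{1/2}Q_U\big)_{ii}\ge0,\qquad\ell_i=n^{-1/2}\|H_i\|_1 .$$
Since $\hat Y\hat L^\top=(\hat L\hat L^\top)^{1/2}$ and $L_0^\top Q_U=0$, we have $a_i=(Q_U\hat YH^\top Q_U)_{ii}$. By (1), for any $T$ the diagonals of $UU^\top T$ and $TUU^\top$ have Euclidean norm at most $\sqrt{\mu r/n}\,\|T\|_F$. Hence
$$\Big|\sum_{i\in A}a_i-\langle\hat Y,H_A\rangle\Big|\le C\sqrt k\,\delta'. \tag{13}$$

*Step 2: a global bound.* Let $\beta=\|Q_UHQ_V\|_*$ and $\ell=\sum_i\ell_i$. We have
$$\langle\hat Y,H\rangle\ge\|\hat L\|_*-\|L_0\|_*\ge\beta-\sqrt r\|H\|_F,\qquad\|H\|_*\le\beta+\sqrt{2r}\|H\|_F .$$
Use (12) with all rows, and Lemma 2 with cost (a). This gives
$$\beta+\lambda\|\mathcal P_\Gamma H\|_1\le C\nu(\beta+\ell)+C\sqrt n\,\delta',\qquad\ell\le C\big(\lambda\|\mathcal P_\Gamma H\|_1+\beta+\sqrt n\,\delta'\big).$$
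For small $\nu$ it follows that
$$\|H\|_*\le C\sqrt n\,\delta'. \tag{14}$$

*Step 3: the cost of the heaviest rows.* Let
$$\Lambda=\max_{A\neq\emptyset}|A|^{\varepsilon-1/2}\sum_{i\in A}(a_i+\ell_i).$$
We claim that $\Lambda\le n^\varepsilon(\log n)^5\delta'$. Suppose not. Fix a maximizing $A$, and write
$$k=|A|,\qquad\alpha=\sum_{i\in A}a_i,\qquad\Theta=\sum_{i\in A}(a_i+\ell_i).$$
Then $\sqrt k\,\delta'\le\Theta/(\log n)^5$. We show that, for each $\nu'\in\{\nu,1\}$,
$$\|H_A\|_{(\nu')}\le C\nu'^{1/4}\sqrt{n\alpha\Theta}+o(\sqrt n\,\Theta). \tag{15}$$

Put $B=HQ_V=\hat LQ_V$ and $F=(Q_UB)_A$, so that
$$H_A=(HVV^\top)_A+(UU^\top B)_A+F .$$
The first term has cost (b) at most $\sqrt k\,\|H\|_F\log n$. The second has cost (a) at most $\sqrt{k\mu r}\,\|H\|_F$. Both are $o(\sqrt n\,\Theta)$.

For $F$, note that $BB^\top\preceq\hat L\hat L^\top$. Operator monotonicity gives, for every $\sigma>0$,
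$$B(B^\top B+\sigma^2I)^{-1}B^\top\preceq\hat L\hat L^\top(\hat L\hat L^\top+\sigma^2I)^{-1}\preceq(\hat L\hat L^\top)^{1/2}/(2\sigma).$$
So the hypothesis of Lemma 3 holds for every $\sigma$.

Label the vectors $B_l$ in decreasing order of $\ell_l$. These labels serve only as the indices $l$ in cost (c). By (1) and the definition of $\Lambda$,
$$\|B_l\|_1\le(1+\sqrt{\mu r})\|H_l\|_1\le C\sqrt n\,\Lambda\,l^{-1/2-\varepsilon}.$$
For $j\ge0$, let $\sigma_j=2^j\nu'^{-3/2}\Theta/k$, and define $u_j$ by $\Lambda u_j^{-1/2-\varepsilon}=\sigma_j$. Then $u_j\le k$. Since $1/2+\varepsilon\le3/4$, we also have
$$u_j\sigma_j\le2^{-j/3}\nu'^{1/2}\Theta. \tag{16}$$
Splitting the sum at $l=u_j$ gives
$$\sum_l\omega(l/u_j)^2\|B_l\|_1^2\le Cn\Lambda^2u_j^{-2\varepsilon}=Cnu_j\sigma_j^2 .$$

Let $F^{(j)}$ be the matrix from Lemma 3 with $\sigma=\sigma_j$ and $m_l=\omega(l/u_j)\|B_l\|_1$. By (14), it uses at most $C\sqrt n\,\delta'\log n/\sigma_j$ rows of $B$. As $\sigma_0\ge\delta'/\sqrt n$, it vanishes for $j\ge C\log n$. Therefore
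$$F=(F-F^{(0)})+\sum_j(F^{(j)}-F^{(j+1)}),$$
with $O(\log n)$ nonzero terms.

The first term has rank at most $k$, so its cost (a) is at most $\nu'\sqrt{nk\sigma_0\alpha}=\nu'^{1/4}\sqrt{n\alpha\Theta}$. The $j$th difference has Frobenius norm at most $C\sqrt{\sigma_j\alpha}$, and $\omega(l/u_j)\le\omega(l/u_{j+1})$. Its cost (c), with $u=u_j$, is thus at most
$$C\sqrt{n\alpha u_j\sigma_j}+C(\log n)\sqrt{k\sqrt n\,\delta'\alpha}.$$
The second summand is $O(\sqrt n\,\Theta/(\log n)^{3/2})$, because $k\sqrt n\le n\sqrt k$. Summing over $j$ and using (16) proves (15).

*Step 4: the contradiction.* Apply Lemma 2 to $\Omega$, and use (12), (13) and (15). This gives
$$\alpha+\lambda\|\mathcal P_\Gamma H_A\|_1\le C\nu^{1/4}\Theta .$$
Now apply Lemma 2 to $\Gamma$, and use (15) with $\nu'=1$:
$$\sum_{i\in A}\ell_i\le C\lambda\|\mathcal P_\Gamma H_A\|_1+C\sqrt{\alpha\Theta}+o(\Theta)\le C\nu^{1/8}\Theta .$$
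Thus $\Theta\le C\nu^{1/8}\Theta$, which is impossible for small $\nu$. This proves the claim about $\Lambda$. The $l$th largest value of $a_i+\ell_i$ is at most $\Lambda l^{-1/2-\varepsilon}$, so
$$\sum_i(a_i+\ell_i)^2\le Cn^{2\varepsilon}(\log n)^{10}\delta'^2. \tag{17}$$
The same bound holds for the corresponding column quantities $a'_j,\ell'_j$.

*Step 5: conclusion.* The entries of $Q_UHQ_V=Q_U\hat LQ_V$ have modulus at most $\sqrt{a_ia'_j}$. Hence
$$\|Q_UHQ_V\|_F^2=\langle Q_UHQ_V,H\rangle\le\frac{\sqrt n}2\Big(\sum_ia_i\ell_i+\sum_ja_j'\ell_j'\Big).$$
By (1),
$$\|H-Q_UHQ_V\|_F^2\le\|HV\|_F^2+\|U^\top H\|_F^2\le\mu r\Big(\sum_i\ell_i^2+\sum_j\ell_j'^2\Big).$$
With (17), these bounds give
$$\|H\|_F\le Cn^{1/4+\varepsilon}(\log n)^5\big(\delta+n^{-1/2}\|H\|_F\big).$$
Since $\varepsilon<1/4$, the last term can be absorbed into the left side. Finally, $\|\hat S-S_0\|_F\le\|H\|_F+2\delta$. ∎
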